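\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\stackrel{d}{\to}}

\begin{document}

\title[Sparse skeletons]{How sparse can a skeleton be? Sharp bounds for sampling the all-time supremum of a L\'evy process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kosi\'nski, Boxma and Zwart showed that, under a mild condition on the normalization, the all-time supremum of a L\'evy process and its maximum over integer times have the same heavy-traffic limits. We determine how far the integers can be thinned: they can be replaced by times $t_k\uparrow\infty$ if and only if $t_{k+1}/t_k\to1$. Behind this is an inequality with an absolute constant $C$. If a L\'evy process drifting to $-\infty$ exceeds a level with probability $p$, then the geometric grid with $n$ points per doubling of time misses the exceedance with probability at most $Cp\min\{1,\sqrt{\log(e/p)/n}\}$. For every $p\in(0,1/2]$ we construct a jump diffusion on which every non-adaptive detection scheme with $n$ points per doubling errs with probability at least of this order, even if the times and the decision rule are designed for that process and level.
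\end{abstract}

\maketitle

\section{Introduction}

Consider L\'evy processes $X^{(a)}$, $a>0$, whose means are negative and increase to zero as $a\downarrow0$, and let $\Delta(a)$ be a normalization with $\Delta(a)X^{(a)}_1\to0$. Kosi\'nski, Boxma and Zwart \cite[Theorem 1]{KBZ} proved that
\begin{equation}\label{eq:KBZ}
\Delta(a)\sup_{t\in T\cup\{0\}}X^{(a)}_t\dto\mathscr R
\iff
\Delta(a)\sup_{t\ge0}X^{(a)}_t\dto\mathscr R
\end{equation}
when $T=\mathbb N$. In queueing terms, a L\'evy-driven queue and the single-server queue driven by its skeleton have the same heavy-traffic limits. Their proof uses an argument of Willekens \cite{Willekens}, and rests on the fact that the normalized process hardly moves between two sampling times. How few sampling times would do?

We answer this question for the limit theorem and, up to absolute constants, for the error at a given level. The equivalence \eqref{eq:KBZ} holds for all such families, with $T=\{t_k\}$ and $t_k\uparrow\infty$, exactly when $t_{k+1}/t_k\to1$. For instance, $t_k=e^{\sqrt k}$ will do, whereas $t_k=1.01^k$ will not. For the quantitative statement, let $X$ be any L\'evy process drifting to $-\infty$, let $x\ge0$, and put $p=\pp(\sup_tX_t>x)$. Our main result, Theorem \ref{thm:main}, gives
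\begin{equation}\label{eq:intro}
\pp\Big(\sup_{k\in\mathbb Z}X_{2^{k/n}}\le x<\sup_{t\ge0}X_t\Big)
\le C\,p\,\min\Big\{1,\sqrt{\frac{\log(e/p)}{n}}\Big\}
\end{equation}
with an absolute constant $C$. No moment, density or scaling assumption is made. For each $p\le1/2$ the theorem also gives one process and one level for which no other choice of $n$ times per doubling, and no other way of deciding from the samples whether the level was exceeded, improves the right-hand side by more than a constant factor. Thus, for a small relative error $\delta$, the worst case requires order $\delta^{-2}\log(1/p)$ samples per doubling, and a grid that ignores the process attains this order.

The closest earlier results concern a fixed process on $[0,1]$. The Brownian discretization error of order $n^{-1/2}$ was analysed by Asmussen, Glynn and Pitman \cite{AGP} and by Broadie, Glasserman and Kou \cite{BGK}. Bisewski and Ivanovs \cite{BI} found the exact asymptotics of the probability that a uniform grid misses an exceedance of a fixed level, for L\'evy processes with a small-time stable limit of index above one. They also gave bounds without that assumption. These results are finer than \eqref{eq:intro} for an individual process, but are not uniform in the process or the level. Bisewski, Crommelin and Mandjes \cite{BCM} studied the dependence on the level for Brownian motion on $[0,1]$. They showed that $n$ equidistant points give relative error $O(x/\sqrt n)$ at levels $x\ge1$, and that $n$ points chosen to suit the level give $O(n^{-1/4})$ uniformly in $x$. Since $x$ is of order $\sqrt{\log(1/p)}$ there, \eqref{eq:intro} is a counterpart of their first bound for all-time suprema of general L\'evy processes. Our example shows that their second bound has no such counterpart. For smooth stationary Gaussian fields, lower bounds valid for all grids were obtained by Adler, Blanchet and Liu \cite{ABL}.

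For arbitrary random walks, Siegmund-Schultze and von Weizs\"acker \cite{SW} proved that a level is crossed at the $n$th step with probability $O(n^{-1/2})$. Our Lemma \ref{lem:conc} is in the same spirit. Its proof adapts the standard bound on the influences of a monotone Boolean function with a given mean; see Kane \cite[Section 2]{Kane}. The other ingredient is Lemma \ref{lem:spike}, which says that the supremum is rarely attained at a narrow spike, even when it is conditioned to be large.

Section \ref{sec:pre} collects notation and inequalities. Theorem \ref{thm:main} is stated and proved in Section \ref{sec:main}. Section \ref{sec:inst} applies it to heavy-traffic limits, to rare events in heavy traffic, and to random walks.

\section{Preliminaries and notation}\label{sec:pre}

Throughout, $X$ is a real L\'evy process with c\`adl\`ag paths, $X_0=0$ and $X_t\to-\infty$ almost surely. Its filtration satisfies the usual conditions. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Put
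\[
\bar X_t=\sup_{r\le t}X_r,\qquad \bar X=\sup_{r\ge0}X_r,\qquad
\bar X(T)=\sup_{r\in T\cup\{0\}}X_r,
\]
and let $G=\inf\{t:\bar X_t=\bar X\}$ be the first time of the supremum. It is finite, and $\bar X_G=\bar X$ by right-continuity. Hence
\begin{equation}\label{eq:G}
\sup_{t<r\le G}X_r=\bar X\qquad\text{for }0\le t<G.
\end{equation}
On $\{G>0\}$, the height of the peak within distance $h>0$ of $G$ is
\[
D_h=\bar X-\max\Big\{\inf_{(G-h)^+\le r<G}X_r,\ \inf_{G\le r\le G+h}X_r\Big\}.
\]
It is nondecreasing in $h$. On $\{G=0\}$ we set it to zero.

A countable set $T$ is \emph{$\eps$-dense} if it meets $[t,(1+\eps)t)$ for every $t>0$. The grid $T_n=\{2^{k/n}:k\in\mathbb Z\}$ is $1/n$-dense and has $n$ points in each interval $[t,2t)$. Taking $t=G/(1+\eps)$ and $t=G$ shows that, for $\eps$-dense $T$ and $x\ge0$,
\begin{equation}\label{eq:incl}
\{\bar X(T)\le x<\bar X\}\subset\{x<\bar X\le x+D_{\eps G}\}.
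\end{equation}

The largest rise, the largest fall and the range on $[0,s]$ are
\[
U_s=\sup_{r\le r'\le s}(X_{r'}-X_r),\qquad V_s=\sup_{r\le r'\le s}(X_r-X_{r'}),\qquad R_s=\max\{U_s,V_s\}.
\]
Let $y_s\ge0$ be a median of $R_s$, so that $\pp(R_s\le y_s)\ge1/2$ and $\pp(R_s\ge y_s)\ge1/2$. For a stopping time $\sigma$ we write $X^\sigma_t=X_{\sigma+t}-X_\sigma$ on $\{\sigma<\infty\}$. Functionals of $X^\sigma$ carry the same superscript.

Let $H(v)=\pp(\bar X\le v)$. The strong Markov property gives $1-H(2v)\ge(1-H(v))^2$ for $v\ge0$, so
\begin{equation}\label{eq:H}
H(2v)\le2H(v),\qquad v\in\rr.
\end{equation}

Define $I(q)=q\sqrt{\log(e/q)}$ on $(0,1]$ and $I(0)=0$. This function is increasing and concave, and $q\le I(q)\le1$. In particular,
\begin{equation}\label{eq:I}
I(q)\le K I(q')\qquad\text{if }q\le Kq'\text{ and }K\ge1.
\end{equation}
If $Y$ is a sum of $n$ independent centred variables with values in $[-1,1]$, then for every event $A$,
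\begin{equation}\label{eq:level}
\ee[Y;A]\le\sqrt{2n}\,I(\pp(A)).
\end{equation}
Indeed, Jensen's inequality and Hoeffding's lemma give $\exp(\lambda\ee[Y\mid A])\le e^{n\lambda^2/2}/\pp(A)$, and one optimizes over $\lambda>0$.

We use two classical inequalities. Harris's inequality \cite{Harris} states that bounded coordinatewise nonincreasing functions of finitely many independent real variables are nonnegatively correlated. Etemadi's inequality \cite{Etemadi}, applied along dyadic partitions, gives
\begin{equation}\label{eq:Et}
\pp\Big(\sup_{r\le s}|X_r|>3u\Big)\le3\sup_{r\le s}\pp(|X_r|>u),\qquad u>0.
\end{equation}
We also need a variant of Ottaviani's maximal inequality.

\begin{lemma}\label{lem:max}
Let $s>0$, let $k\ge1$ be an integer, and let $\chi:\rr\to[0,\infty)$ be nondecreasing with $\chi(4y_s)=0$. Then
\[
\ee\chi(V_{s/k})\le\frac8k\,\ee\chi(-2X_s).
\]
\end{lemma}

\begin{proof}
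Write $y=y_s$, fix $v>4y$, and put $q=\pp(V_{s/k}>v)$. Splitting $[0,s]$ into $k$ equal parts gives $(1-q)^k\ge\pp(V_s\le v)\ge1/2$. Therefore
\[
\pp(V_s>v)\ge1-(1-q)^k\ge kq(1-q)^k\ge kq/2.
\]
Let $\rho=\inf\{r:X_r>y\}$ and $\zeta=\inf\{r:X_r<y-v\}$. A fall of more than $v$ within $[0,s]$ that starts at height at most $y$ forces $\zeta\le s$. One that starts above $y$ forces $\rho<s$ and $V^\rho_s>v$. Since $\pp(\rho<s)\le1/2$,
\[
\pp(V_s>v)\le\pp(\zeta\le s)+\tfrac12\pp(V_s>v).
\]
Finally, $\zeta\le s$ and $R^\zeta_s\le y$ imply $X_s\le2y-v\le-v/2$. Thus $\pp(\zeta\le s)\le2\pp(-2X_s\ge v)$, and altogether
\[
\pp(V_{s/k}>v)\le\frac8k\,\pp(-2X_s\ge v).
\]
Monotone limits give the lemma for the indicator of any open or closed half-line contained in $(4y,\infty)$. Integrating over the level sets of $\chi$ finishes the proof.
\end{proof}

\section{Main theorem}\label{sec:main}

\begin{theorem}\label{thm:main}
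There are absolute constants $c,C>0$ for which the following hold.
\begin{enumerate}
\item[(i)] Let $X$ be a L\'evy process drifting to $-\infty$, let $x\ge0$ and $p=\pp(\bar X>x)$. For every $\eps>0$,
\begin{equation}\label{eq:upper}
\pp(x<\bar X\le x+D_{\eps G})\le C\,p\sqrt{\eps\log(e/p)}.
\end{equation}
In particular, the same bound holds for $\pp(\bar X(T)\le x<\bar X)$ whenever $T$ is $\eps$-dense.
\item[(ii)] For every $p\in(0,1/2]$ there are a spectrally positive L\'evy process $X$ with negative mean and a level $x>0$, with $\pp(\bar X>x)=p$, that have the following property. For every $n\ge1$, every deterministic $T\subset[0,\infty)$ with at most $n$ points in $(1,2)$, and every event $A\in\sigma(X_t:t\in T)$,
\begin{equation}\label{eq:lower}
\pp\big(A\,\triangle\,\{\bar X>x\}\big)\ge c\,p\,\min\Big\{1,\sqrt{\frac{\log(e/p)}n}\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}

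\begin{remark}
Part (i) with $T=T_n$, together with the trivial bound $p$, is \eqref{eq:intro}. In part (ii), $A$ is the event on which an observer declares that $x$ was exceeded. The choice $A=\{\bar X(T)>x\}$ bounds the bias of the sampled maximum from below. In particular,
\[
\frac c{\sqrt n}\le\sup_X\,\sup_{x\ge0}\,\big|\pp(\bar X\le x)-\pp(\bar X(T_n)\le x)\big|\le\frac C{\sqrt n},
\]
where $X$ ranges over all L\'evy processes drifting to $-\infty$.
\end{remark}

We prove (i) with two lemmas. The first bounds the height of the peak at $G$. Its proof replaces an abrupt fall after a steep rise by a slow fall, which is much more likely. The slow fall is required to contain no steep rise, so the point of replacement can almost be recovered from the path.

\begin{lemma}\label{lem:spike}
Let $0<h\le t_1<t_2$, let $k\ge1$ be an integer, and put $s=2kh$. For every nondecreasing $\varphi:\rr\to[0,\infty)$,
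\[
\ee[\varphi(\bar X);\,t_1<G\le t_2,\ D_h>4y_s]
\le\frac{64}k\,\ee[\varphi(\bar X);\,t_1<G\le t_2+h+s].
\]
\end{lemma}

\begin{proof}
By monotone limits and integration over level sets, we may take $\varphi=1_{(z,\infty)}$. Write $y=y_s$ and consider the sets of paths
\[
\mathcal A=\{V_{2h}>4y,\ \bar X^{2h}\le V_{2h}\},\qquad
\mathcal B=\Big\{U_s\le y,\ \sup_{t\ge s}X_t\le0\Big\}.
\]
By independence of increments, Lemma \ref{lem:max} and \eqref{eq:H},
\[
\pp(\mathcal A)=\ee[H(V_{2h});V_{2h}>4y]\le\frac8k\,\ee H(-2X_s)\le\frac{16}k\,\ee H(-X_s).
\]
The variable $U_s$ is the increasing limit of the largest rises along dyadic partitions of $[0,s]$. These rises are nondecreasing functions of the increments over the partition, and $H(-X_s)$ is a nonincreasing one. Harris's inequality and a passage to the limit give
\[
\pp(\mathcal B)=\ee[H(-X_s);U_s\le y]\ge\pp(U_s\le y)\,\ee H(-X_s)\ge\tfrac12\ee H(-X_s).
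\]
Hence
\begin{equation}\label{eq:AB}
\pp(\mathcal A)\le\frac{32}k\,\pp(\mathcal B).
\end{equation}

Put $u_i=t_1+ih$. For $0\le i<\lceil(t_2-t_1)/h\rceil$, let $\Sigma_i$ be the set of $r\in(u_i,u_{i+1}]$ such that
\[
X_r>\max\{z,\bar X_{u_i}\}\qquad\text{and}\qquad X_r-\inf_{u_{i-1}\le r'\le r}X_{r'}>y.
\]
Then $\sigma_i=\inf\Sigma_i$ is a stopping time with values in $[u_i,u_{i+1}]\cup\{\infty\}$.

Suppose that $\bar X>z$, $G\in(u_i,u_{i+1}]$ and $D_h>4y$. There are $r'\in[G-h,G)$ and $r''\in[G,G+h]$ at which $X$ is below $\bar X-4y$. By \eqref{eq:G}, there are times $r\in(\max\{r',u_i\},G]$ with $X_r$ arbitrarily close to $\bar X$. Once $X_r$ is close enough, $r\in\Sigma_i$, and so
\[
\sigma_i\le r\le r''\le u_{i+1}+h\le\sigma_i+2h.
\]
Letting $X_r\to\bar X$ gives
\[
V^{\sigma_i}_{2h}\ge\bar X-X_{r''}>4y,\qquad V^{\sigma_i}_{2h}\ge\bar X-X_{\sigma_i+2h}.
\]
Thus $\sigma_i<\infty$ and $X^{\sigma_i}\in\mathcal A$. Put $E_i=\{\sigma_i<\infty,\ X^{\sigma_i}\in\mathcal B\}$. The strong Markov property and \eqref{eq:AB} yield
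\[
\pp(\bar X>z,\ t_1<G\le t_2,\ D_h>4y)
\le\sum_i\pp(\sigma_i<\infty)\,\pp(\mathcal A)\le\frac{32}k\sum_i\pp(E_i).
\]

On $E_i$ the set $\Sigma_i$ is nonempty, so $\bar X>z$ and $G>u_i\ge t_1$. Also $X_t\le X_{\sigma_i}$ for $t\ge\sigma_i+s$, so $G\le\sigma_i+s\le t_2+h+s$. It remains to show that at most two of the events $E_i$ can occur together. Suppose that $E_i$ occurs, $j\ge i+2$ and $r\in\Sigma_j$. Then $X_r>\bar X_{u_j}\ge X_{\sigma_i}$, which forces $r<\sigma_i+s$. Since $u_{j-1}\ge\sigma_i$, the second condition defining $\Sigma_j$ now gives $U^{\sigma_i}_s>y$, a contradiction. So $\Sigma_j$ is empty and $E_j$ does not occur.
\end{proof}

The second lemma is an anti-concentration bound relative to the tail. It is averaged over time, which allows it to cover processes dominated by their drift. Define
\[
\gamma_t(z,d)=\frac1t\int_{2t}^{3t}\pp(z<X_r\le z+d)\,dr,\qquad
Q_t(z)=\frac1{3t}\int_t^{4t}\pp(X_r>z)\,dr.
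\]

\begin{lemma}\label{lem:conc}
For $0<s\le t$ and $z\in\rr$,
\[
\gamma_t(z,4y_s)\le C\sqrt{s/t}\;I(Q_t(z)).
\]
\end{lemma}

\begin{proof}
We may assume that $y_s>0$ and, by rescaling time, that $t=1$. Put $u=y_s/8$. The event $R_s\ge y_s$ implies $\sup_{r\le s}|X_r|>3u$. By \eqref{eq:Et}, there is therefore $s'\le s$ with $\pp(|X_{s'}|>u)\ge1/8$.

Let $n=\lfloor1/s\rfloor\ge1/(2s)$. Take copies $\xi_1,\dots,\xi_n$ of $X_{s'}$, fair $\{0,1\}$-valued variables $\beta_1,\dots,\beta_n$, and $\Theta$ uniform on $[1,3]$, all independent of each other and of $X$. Set
\[
Z=X_\Theta+\sum_{i=1}^n\beta_i\xi_i.
\]
Then $Z$ has the law of $X$ at the independent time $\Theta+s'\sum_i\beta_i$. The density of this time vanishes outside $[1,4]$, is at most $1/2$, and equals $1/2$ on $[2,3]$. Consequently
\begin{equation}\label{eq:Z}
\gamma_1(z,4y_s)\le2\pp(z<Z\le z+32u),\qquad\pp(Z>z)\le\tfrac32Q_1(z).
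\end{equation}

Let $\omega_i=(2\beta_i-1)\operatorname{sgn}\xi_i$, with $\operatorname{sgn}0=1$. These are independent fair signs, independent of $(X_\Theta,\xi_1,\dots,\xi_n)$, and $\beta_i\xi_i=(\xi_i+\omega_i|\xi_i|)/2$. Fix $w\ge z$. Conditioning on everything except $\omega_i$ gives
\[
\ee[\omega_i;Z>w]=\pp(\omega_i=1,\ w<Z\le w+|\xi_i|).
\]
Let $N=\#\{i:\omega_i=1,\ |\xi_i|>u\}$, so that $\ee N\ge n/16$, and let $A=\{w<Z\le w+u\}$. Summing the last identity over $i$ shows that $\ee[N;A]\le\ee[\sum_i\omega_i;Z>w]$. Two applications of \eqref{eq:level} now give
\[
\frac n{16}\,\pp(A)\le\ee\Big[\sum_i\omega_i;Z>w\Big]+\ee[\ee N-N;A]\le2\sqrt{2n}\,I(\pp(Z>z)).
\]
Thus $\pp(A)\le64\sqrt s\,I(\pp(Z>z))$. Sum over $w=z,z+u,\dots,z+31u$, and use \eqref{eq:Z} and \eqref{eq:I}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
The second assertion follows from the first by \eqref{eq:incl}. For $\eps>1/16$, \eqref{eq:upper} is trivial, since its left side is at most $p$. Rounding up, we may therefore assume that $\eps\le1/16$ is a power of two.

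\emph{One time scale.} Fix $t>0$, put $h=8\eps t\le t/2$, and let
\[
m_t=\pp(4t<G\le8t,\ x<\bar X\le x+D_h).
\]
The left side of \eqref{eq:upper} is at most $\sum_tm_t$. Here and below, $\sum_t$ runs over $t=2^i$, $i\in\mathbb Z$.

Let $r\in[2t,3t]$. On $\{4t<G\le8t\}$ we have
\[
\bar X=X_r+\bar X^r,\qquad G^r=G-r\in(t,6t],\qquad D^r_h=D_h.
\]
The process $X^r$ is a copy of $X$ independent of $X_r$. Averaging over $r$ gives
\begin{equation}\label{eq:m1}
m_t\le\ee[\gamma_t(x-\bar X,D_h);\,t<G\le6t].
\end{equation}

The function $\varphi_t(v)=I(Q_t(x-v))$ is nondecreasing. Let $s_j=2^{j+1}h$ for $0\le j\le\ell$, where $s_\ell=t$. Then $\sqrt{s_j/t}=4\sqrt\eps\,2^{j/2}$, and
\begin{equation}\label{eq:split}
\gamma_t(x-\bar X,D_h)\le C\sqrt\eps\,\varphi_t(\bar X)\Big(1+\sum_{j=0}^\ell2^{j/2}1_{\{D_h>4y_{s_j}\}}\Big).
\end{equation}
To see this, apply Lemma \ref{lem:conc} with $s=s_j$, where $j$ is the least index with $D_h\le4y_{s_j}$. If $j\ge1$, the term with index $j-1$ is present in the sum. If there is no such index, use $\gamma_t(z,d)\le3Q_t(z)\le3I(Q_t(z))$ and $\sqrt\eps\,2^{\ell/2}=1/4$.

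Insert \eqref{eq:split} in \eqref{eq:m1}, and apply Lemma \ref{lem:spike} with $k=2^j$ to the $j$th term. Since $h+s_j\le2t$ and $\sum_j2^{-j/2}<\infty$, we obtain
\begin{equation}\label{eq:m2}
m_t\le C\sqrt\eps\;\ee[I(Q_t(x-\bar X));\,t<G\le8t].
\end{equation}

\emph{Summing the scales.} The quantity $\ee[Q_t(x-\bar X);\,t<G\le8t]$ is the average over $r\in[t,4t]$ of
\[
\pp(X_r+\bar X^r>x,\ t<G^r\le8t).
\]
On this event $\bar X_{16t}>x$. We split it according to whether $\bar X_t>x$, an event that is independent of $X^r$ and has probability at most $p$. This bounds the last probability by
\[
p\,\pp(t<G\le8t)+\pp(\bar X_t\le x<\bar X_{16t}).
\]
Summed over dyadic $t$, the first terms contribute at most $3p$. The second terms telescope and contribute at most $4p$. Hence
\[
\sum_t\ee[Q_t(x-\bar X);\,t<G\le8t]\le7p,\qquad\sum_t\pp(t<G\le8t)\le3.
\]
As $I$ is concave and $I(0)=0$, Jensen's inequality and \eqref{eq:I} give
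\begin{align*}
\sum_t\ee[I(Q_t(x-\bar X));\,t<G\le8t]
&\le3I\Big(\frac13\sum_t\ee[Q_t(x-\bar X);\,t<G\le8t]\Big)\\
&\le7I(p).
\end{align*}
Together with \eqref{eq:m2}, this proves \eqref{eq:upper}.
\end{proof}

We turn to the example. A Brownian motion with drift $-1$ that reaches a high level $x$ typically does so at time $x+O(\sqrt x)$, and an observer can place the samples there. We therefore add rare jumps, tuned so that covering a distance $z$ by a jump carries the same factor $e^{-2z}$ as covering it by diffusion. This spreads the passage time over an interval of length of order $x$, and changes $p$ only by a bounded factor.

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
\emph{The process.} Let $x\ge1/3$, $\delta=1/(2x)\le3/2$ and $\lambda=\delta^2/2$. Set
\begin{equation}\label{eq:example}
X_t=W_t+J_t,\qquad W_t=B_t-t,
\end{equation}
where $B$ is a standard Brownian motion and $J$ is an independent compound Poisson process with rate $\lambda$ and jump density $2e^{-2z}$, $z>0$. Then $\ee X_1=-1+\delta^2/4\in[-1,-7/16]$. The Pollaczek--Khinchine formula \cite[Chapter IX]{Asmussen} reads
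\[
\ee e^{-s\bar X}=\frac{s\,|\ee X_1|}{\log\ee e^{-sX_1}}
=\frac{4-\delta^2}4\Big(\frac1{s+2-\delta}+\frac1{s+2+\delta}\Big),\qquad s>0.
\]
So $\bar X$ has the density
\begin{equation}\label{eq:dens}
(2-\delta^2/2)\,e^{-2v}\cosh(\delta v),\qquad v>0,
\end{equation}
and
\[
p=\pp(\bar X>x)=e^{-2x}\Big(\cosh\tfrac12+\frac1{4x}\sinh\tfrac12\Big)\in[e^{-2x},2e^{-2x}].
\]
This is continuous in $x$, exceeds $1/2$ at $x=1/3$, and tends to zero. Every $p\in(0,1/2]$ is thus attained, and $\log(e/p)\le1+2x\le5x$. We prove \eqref{eq:lower} for sets $T$ with at most $n$ points in $(x/4,x/2)$. A linear change of time then moves this interval to $(1,2)$.

\emph{Reduction to near misses.} Divide $(x/4,x/2)$ into $m=\max\{2n,\lceil x\rceil\}$ open cells of length $h=x/(4m)$. Then
\begin{equation}\label{eq:h}
\tfrac1{16}\min\{1,x/n\}\le h\le\min\{1/4,x/8\}.
\end{equation}
At least $m/2$ cells contain no point of $T$; call them \emph{empty}. Let $\mathcal H$ be generated by $J$ and by the values of $W$ outside the empty cells, and put $\Pi=\pp(\bar X>x\mid\mathcal H)$. Since $A\in\mathcal H$,
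\begin{equation}\label{eq:Bayes}
\pp(A\,\triangle\,\{\bar X>x\})\ge\ee\min\{\Pi,1-\Pi\}\ge\pp(\bar X\le x,\ \Pi\ge1/2).
\end{equation}

Let $\eta=\sqrt h/8$. Given $\mathcal H$, the process $W$ is a Brownian bridge on each empty cell $(v,v+h)$. Suppose that $J$ is constant on $[v,v+h]$ and that $X_v,X_{v+h}\in[x-3\eta,x]$. The formula for the maximum of a bridge then gives, almost surely,
\begin{equation}\label{eq:bridge}
\Pi\ge\exp\big(-2(x-X_v)(x-X_{v+h})/h\big)\ge e^{-9/32}>1/2.
\end{equation}

Put $b=x-2\eta$ and $\tau=\inf\{t:X_t\ge b\}$. By \eqref{eq:h}, $b\ge3x/4$. For an empty cell $(v,v+h)$, let $F_v$ be the event that
\begin{enumerate}
\item[(a)] $\tau\in(v-h,v]$ and $X_\tau=b$;
\item[(b)] $J$ is constant and $|X-b|\le\eta$ on $[\tau,\tau+2h]$;
\item[(c)] $\bar X^{\tau+2h}\le\eta$.
\end{enumerate}
These events are disjoint. On $F_v$ we have $\bar X\le b+2\eta=x$, and \eqref{eq:bridge} applies because $[v,v+h]\subset[\tau,\tau+2h]$. The right side of \eqref{eq:Bayes} is therefore at least $\sum_v\pp(F_v)$.

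\emph{The probability of a near miss.} By the strong Markov property, $\pp(F_v)$ is a product of three factors. By Brownian scaling, the factor for (b) is
\[
e^{-2\lambda h}\,\pp\Big(\sup_{r\le2}|B_r-\sqrt h\,r|\le\tfrac18\Big)\ge c,
\]
because $\lambda h\le9/32$ and the probability is positive and continuous in $\sqrt h\in[0,1/2]$. The factor for (c) is $H(\eta)\ge c\sqrt h$, by \eqref{eq:dens}.

For (a), note that $(v-h,v]\subset(x/8,x/2]$. Suppose that $J$ has exactly one jump in $[0,x/2]$, that this jump occurs before time $x/8$ and has size $b-w$ with $0<w<b$, and that $W$ first hits $w$ during $(v-h,v]$. Then (a) holds. Using the first passage density of $W$, we see that the probability of (a) is at least
\begin{align*}
&\frac{\lambda x}8e^{-\lambda x/2}\int_0^b2e^{-2(b-w)}\int_{v-h}^v\frac{w\,e^{-(w+t)^2/(2t)}}{\sqrt{2\pi t^3}}\,dt\,dw\\
&\qquad=\frac{\lambda x}4e^{-\lambda x/2}e^{-2b}\int_{v-h}^v\int_0^b\frac wt\,\frac{e^{-(w-t)^2/(2t)}}{\sqrt{2\pi t}}\,dw\,dt.
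\end{align*}
For $t\le x/2$ we have $(b-t)/\sqrt t\ge\sqrt{x/8}>1/5$. Restricting to $w\ge t$ shows that the inner integral is at least $\pp(0\le B_1\le1/5)$. Since $\lambda x=1/(8x)\le3/8$, the factor for (a) is at least $c\,e^{-2x}h/x$.

There are at least $m/2=x/(8h)$ empty cells. Hence, by \eqref{eq:h},
\[
\sum_v\pp(F_v)\ge c\,e^{-2x}\sqrt h\ge c\,p\,\min\{1,\sqrt{x/n}\}.
\]
As $\log(e/p)\le5x$, this proves \eqref{eq:lower}.
\end{proof}

\begin{remark}
By conditioning, \eqref{eq:lower} extends to sampling sets and decision rules that are randomized independently of $X$. It does not cover times chosen adaptively from earlier observations. Nor does it restrict methods that approximate only the law of the supremum, such as those of \cite{BGK,GMU}. Part (i) concerns the all-time supremum, and we make no claim for a fixed finite horizon.
\end{remark}

\section{Special instances}\label{sec:inst}

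By a \emph{heavy-traffic family} we mean L\'evy processes $X^{(a)}$ and numbers $\Delta(a)>0$ such that $\ee X^{(a)}_1<0$ and, as $a\downarrow0$, $\ee X^{(a)}_1\uparrow0$ and $\Delta(a)X^{(a)}_1\to0$ in probability. These are the assumptions of \cite[Theorem 1]{KBZ}, where the last convergence is taken to be almost sure.

\subsection{Heavy-traffic limits on sparse skeletons}

\begin{proposition}\label{prop:HT}
Let $T=\{t_k:k\ge1\}$, where $0<t_1<t_2<\cdots$ and $t_k\to\infty$.
\begin{enumerate}
\item[(i)] If $t_{k+1}/t_k\to1$, then \eqref{eq:KBZ} holds for every heavy-traffic family and every random variable $\mathscr R$.
\item[(ii)] Otherwise there is a heavy-traffic family of Brownian motions with drift, with $\Delta(a)X_1^{(a)}\to0$ almost surely, for which $\Delta(a)\bar X^{(a)}(T)$ and $\Delta(a)\bar X^{(a)}$ converge to different laws. Both implications in \eqref{eq:KBZ} then fail.
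\end{enumerate}
\end{proposition}

\begin{proof}
(i) Fix $\eps\in(0,1)$, and choose $t_0>0$ such that $T$ meets $[t,(1+\eps)t)$ for all $t\ge t_0/2$. The inclusion \eqref{eq:incl} remains valid on $\{G>t_0\}$. By \eqref{eq:upper}, for $x>0$,
\[
\pp\big(\Delta(a)\bar X^{(a)}(T)\le x<\Delta(a)\bar X^{(a)}\big)\le\pp\big(\Delta(a)\bar X^{(a)}_{t_0}>x\big)+C\sqrt\eps.
\]
L\'evy processes that tend to zero in probability at time one do so uniformly on compact intervals \cite{Skorokhod}. So the first term on the right vanishes as $a\downarrow0$. Since $\eps$ is arbitrary, the difference of the two distribution functions tends to zero at every $x>0$. Both vanish for $x<0$, and \eqref{eq:KBZ} follows.

(ii) There are $\theta>1$ and $u_j\uparrow\infty$ such that $T$ misses every interval $(u_j,\theta u_j)$. Put $a_j=u_j^{-1/2}$ and $M_j=a_j\sup_{t\in T\cup\{0\}}(B_t-a_jt)$. By Brownian scaling, each $M_j$ is stochastically dominated by
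\[
M=\sup_{t\notin(1,\theta)}(B_t-t).
\]
Passing to a subsequence, we may assume that $M_j\dto M_\infty$, and then $\ee M_\infty\le\ee M$. On the other hand, $a_j\sup_{t\ge0}(B_t-a_jt)$ has the law of $M'=\sup_{t\ge0}(B_t-t)$ for every $j$. We have $M\le M'$, with strict inequality on an event of positive probability, so $\ee M<\ee M'=1/2$. Take $X^{(a)}_t=B_t-a_jt$ and $\Delta(a)=a_j$ for $a\in(a_{j+1},a_j]$.
\end{proof}

\subsection{Rare events in heavy traffic}

When the overflow probability depends on $a$, Theorem \ref{thm:main} identifies the sampling density needed for tail equivalence.

\begin{proposition}
Let $p(a)\in(0,1/2]$, and let $n(a)$ be positive integers.
\begin{enumerate}
\item[(i)] Suppose that $n(a)/\log(1/p(a))\to\infty$ as $a\downarrow0$. For every heavy-traffic family and all levels $x(a)$ with $\pp(\bar X^{(a)}>x(a))=p(a)$, the grids $T^{(a)}=T_{n(a)}$ satisfy
\begin{equation}\label{eq:tail}
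\pp\big(\bar X^{(a)}(T^{(a)})>x(a)\big)\big/p(a)\to1.
\end{equation}
\item[(ii)] Otherwise there are a heavy-traffic family and such levels for which \eqref{eq:tail} fails for every choice of deterministic sets $T^{(a)}$ with at most $n(a)$ points in each interval $[t,2t)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) follows from \eqref{eq:intro}. For (ii), let $Y^{(a)}$ be the process \eqref{eq:example} whose level $x_a$ is exceeded with probability $p(a)$. Put
\[
\kappa(a)=\frac{a^2}{|\ee Y^{(a)}_1|},\qquad X^{(a)}_t=\frac1a\,Y^{(a)}_{\kappa(a)t},\qquad\Delta(a)=a,\qquad x(a)=\frac{x_a}a.
\]
Then $\ee X^{(a)}_1=-a$. The means and variances of $Y^{(a)}_1$ are bounded and $\kappa(a)\to0$, so $\Delta(a)X^{(a)}_1\to0$ in $L^2$. The interval in Theorem \ref{thm:main}(ii) becomes an interval of the form $(t,2t)$. By \eqref{eq:lower}, the ratio in \eqref{eq:tail} is bounded away from one along any sequence $a\downarrow0$ on which $n(a)/\log(1/p(a))$ is bounded.
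\end{proof}

\subsection{Random walks}

The bound \eqref{eq:upper} does not refer to a grid. This lets it pass to random walks whose steps need not be infinitely divisible, and hence to the stationary waiting time of any stable $GI/GI/1$ queue.

\begin{proposition}
Let $S$ be a random walk with i.i.d.\ steps, $S_0=0$ and $S_k\to-\infty$ almost surely. Let $\eps\in(0,1)$ and $T\subset\{1,2,\dots\}$. Suppose that for each positive integer $k\notin T$ there are $k',k''\in T$ with $(1-\eps)k\le k'<k<k''\le(1+\eps)k$. Then, for $x\ge0$ and $p=\pp(\max_kS_k>x)$,
\[
\pp\Big(\max_{k\in T}S_k\le x<\max_{k\ge0}S_k\Big)\le C\,p\sqrt{\eps\log(e/p)}.
\]
\end{proposition}

\begin{proof}
Let $X$ be the compound Poisson process that makes the steps of $S$ at the arrival times $\Gamma_1,\Gamma_2,\dots$ of an independent Poisson process with rate one. Then $\bar X=\max_kS_k$. Condition on a path of $S$ in the event above, and let $k$ be the first index of its maximum. Then $k\notin T$, $k\ge2$ and $G=\Gamma_k$. Markov's inequality gives
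\[
\pp(\Gamma_{k''}-\Gamma_{k'}>8\eps k)\le\frac14,\qquad
\pp(\Gamma_k<k/8)\le\frac k8\,\ee\Gamma_k^{-1}=\frac k{8(k-1)}\le\frac14.
\]
With conditional probability at least $1/2$, both $\Gamma_{k'}$ and $\Gamma_{k''}$ therefore lie within $64\eps G$ of $G$. In that case $x<\bar X\le x+D_{64\eps G}$, and \eqref{eq:upper} completes the proof.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{ABL} R.J. Adler, J.H. Blanchet and J. Liu. Efficient Monte Carlo for high excursions of Gaussian random fields. \emph{Ann. Appl. Probab.} 22 (2012), 1167--1214.

\bibitem{Asmussen} S. Asmussen. \emph{Applied Probability and Queues}, 2nd ed. Springer, 2003.

\bibitem{AGP} S. Asmussen, P. Glynn and J. Pitman. Discretization error in simulation of one-dimensional reflecting Brownian motion. \emph{Ann. Appl. Probab.} 5 (1995), 875--896.

\bibitem{BCM} K. Bisewski, D. Crommelin and M. Mandjes. Controlling the time discretization bias for the supremum of Brownian motion. \emph{ACM Trans. Model. Comput. Simul.} 28 (2018). arXiv:1705.06567.

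\bibitem{BI} K. Bisewski and J. Ivanovs. Zooming-in on a L\'evy process: failure to observe threshold exceedance over a dense grid. \emph{Electron. J. Probab.} 25 (2020). arXiv:1904.06162.

\bibitem{BGK} M. Broadie, P. Glasserman and S. Kou. A continuity correction for discrete barrier options. \emph{Math. Finance} 7 (1997), 325--349.

\bibitem{Etemadi} N. Etemadi. On some classical results in probability theory. \emph{Sankhy\=a Ser. A} 47 (1985), 215--221.

\bibitem{GMU} J.I. Gonz\'alez C\'azares, A. Mijatovi\'c and G. Uribe Bravo. Geometrically convergent simulation of the extrema of L\'evy processes. arXiv:1810.11039.

\bibitem{Harris} T.E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56 (1960), 13--20.

\bibitem{Kane} D.M. Kane. The average sensitivity of an intersection of half spaces. arXiv:1309.2987.

\bibitem{KBZ} K.M. Kosi\'nski, O.J. Boxma and B. Zwart. Convergence of the all-time supremum of a L\'evy process in the heavy-traffic regime. \emph{Queueing Syst.} 67 (2011), 295--304. arXiv:1007.0155.

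\bibitem{SW} R. Siegmund-Schultze and H. von Weizs\"acker. Level crossing probabilities I: one-dimensional random walks and symmetrization. \emph{Adv. Math.} 208 (2007), 672--679. arXiv:math/0406392.

\bibitem{Skorokhod} A.V. Skorokhod. Limit theorems for stochastic processes with independent increments. \emph{Theory Probab. Appl.} 2 (1957), 138--171.

\bibitem{Willekens} E. Willekens. On the supremum of an infinitely divisible process. \emph{Stochastic Process. Appl.} 26 (1987), 173--175.

\end{thebibliography}

\end{document}
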